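# Kernelized Online Imbalanced Learning with FIFO Budgets: The Minimax Rate of Compensation on I.I.D. Streams

Claude

*Autonomous unpublished manuscript*

A kernel learner with a first-in-first-out (FIFO) buffer must drop every support vector soon after it arrives. The KOIL algorithm of Hu et al. (2015) *compensates* by moving the dropped weight to the most similar remaining vector, with the aim of matching an unlimited budget. Its bound on the extra regret is linear in the horizon unless the two vectors coincide in feature space. This paper determines how much information **any** compensation rule can keep.

We consider i.i.d. streams of length $T$ in which positives have probability $\pi\le 1/2$ and the normalized class probability has bounded kernel norm. The learner sees the labels and the kernel values within a window of $N$ consecutive rounds, and it may store any amount of derived information. We prove that, over all bounded kernels, the minimax regret in the true AUC, averaged over the rounds, has order

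$$\min\Big\{1,\ (\pi T)^{-1/4}+(\pi N^4)^{-1/10}\Big\}.$$

There is no logarithmic gap. For fixed $\pi$, the best compensation therefore lowers the error floor from $N^{-1/4}$ to $N^{-2/5}$, and no further. The rate is attained by a new rule with $O(N)$ memory and $O(N)$ amortized time per round. The lower bound holds for the Gaussian kernel in dimension $O(N)$, against unlimited computation.

The section **Main Theoretical Results** proves both bounds. The section **More Comparisons** discusses earlier work, treats KOIL's two class-wise buffers, and separates FIFO from reservoir sampling. The section **Pseudocodes** lists the algorithm.

# Main Theoretical Results

We first fix the model. Lemmas 1 and 2 analyze the new compensation rule, and Lemma 3 bounds the risk of the resulting learner. Lemmas 4 and 5 show that every FIFO learner forgets. Theorem 1 combines the two sides.

## Assumptions and Notation

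The examples $(\mathbf x_t,y_t)\in\mathcal X\times\{-1,+1\}$ are i.i.d., and $P$ is the law of $\mathbf x_t$. Put

$$b_t=\mathbb I[y_t=+1],\qquad p(\mathbf x)=\Pr(y=+1\mid \mathbf x),\qquad \pi=\Pr(y=+1)\in(0,\tfrac12].$$

The kernel $k$ is measurable, satisfies $k(\mathbf x,\mathbf x)\le1$, and has a separable Reproducing Kernel Hilbert Space (RKHS) $\mathcal H$ with norm $\|\cdot\|$. The norm of $L^2(P)$ is $\|\cdot\|_P$.

Fix a constant $B\ge3$. The class $\mathcal P(\pi)$ consists of all pairs of a kernel and a distribution such that $p=\pi h$ almost surely for some $h$ with $\|h\|\le B$. Nothing is assumed about the spectrum of the kernel.

**Learners.** An *$N$-window learner* observes the labels and the values $k(\mathbf x_s,\mathbf x_r)$ with $|s-r|<N$. It may remember all of them, randomize, and compute without limit. After round $t$ it outputs a scoring rule $f_t$. The score $f_t(\mathbf x)$ is any measurable function of the observations so far, of $k(\mathbf x,\mathbf x)$, and of the values $k(\mathbf x,\mathbf x_s)$ with $t-N<s\le t$.

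This covers a FIFO buffer of size $N$ with any weight update computed from kernel values. It also covers every such method that keeps no example for more than $N$ rounds.

**Regret.** Ties count one half in the AUC. For independent $\mathbf x,\mathbf x'\sim P$, exchanging the two points gives

$$\mathrm{AUC}(f)-\frac12=\frac{\mathbb E\big[(p(\mathbf x)-p(\mathbf x'))\operatorname{sgn}(f(\mathbf x)-f(\mathbf x'))\big]}{4\pi(1-\pi)}.\tag{1}$$

The maximum $\mathrm{AUC}^*$ is thus attained by $p$. If $f$ does not order a pair as $p$ does, then $|p(\mathbf x)-p(\mathbf x')|\le|(f-p)(\mathbf x)|+|(f-p)(\mathbf x')|$. This yields the standard bound (Clémençon, Lugosi, and Vayatis 2008; Agarwal 2014)

$$\mathrm{AUC}^*-\mathrm{AUC}(f)\le\frac2\pi\,\|f-p\|_P.\tag{2}$$

The regret of a learner is

$$R_T=\frac1T\sum_{t=1}^T\mathbb E\big[\mathrm{AUC}^*-\mathrm{AUC}(f_t)\big].$$

**Operators.** Let $\varphi(\mathbf x)=k(\mathbf x,\cdot)$ and $\Sigma=\mathbb E[\varphi(\mathbf x)\otimes\varphi(\mathbf x)]$. The eigenvalues $\lambda$ of $\Sigma$ lie in $[0,1]$. We identify a function $q(\lambda)$ with the operator $q(\Sigma)$ and write $\|f\|_{[q]}^2=\langle f,q(\Sigma)f\rangle$. In particular, $\|f\|_{[\lambda]}=\|f\|_P$. For fixed $g\in\mathcal H$, bounding a variance by a second moment gives

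$$\mathbb E\,\|(\Sigma-\varphi(\mathbf x)\otimes\varphi(\mathbf x))g\|^2\le\|g\|_P^2.\tag{3}$$

Let $\gamma=1/16$. For an integer $n\ge1$, define $\rho(\lambda)=\frac1n\sum_{j=0}^{n-1}(1-\gamma\lambda)^j$. Summing the series and using $(1-s)^n\le1/(1+ns)$ gives

$$\frac1{1+n\gamma\lambda}\le\rho(\lambda)\le\min\Big\{1,\frac1{n\gamma\lambda}\Big\}.\tag{4}$$

## Proof of Lemma 1

The building block is an averaged pass over $n$ fresh points $\mathbf x_1,\dots,\mathbf x_n$. Put $K_i=I-\gamma\,\varphi(\mathbf x_i)\otimes\varphi(\mathbf x_i)$, and let

$$F=\frac1n\sum_{j=0}^{n-1}K_j\cdots K_1,\qquad F^*=\frac1n\sum_{j=0}^{n-1}K_1\cdots K_j,$$

where an empty product is $I$. Both operators are contractions, and by independence both have mean $\rho$. The pass $F$ has small noise in a strong output norm, while the noise of $F^*$ depends only on a weak norm of its input.

**Lemma 1.** *For every fixed $g\in\mathcal H$,*

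$$\mathbb E\|(F-\rho)g\|^2_{[\rho^{-2}]}\le\gamma\|g\|^2,\qquad \mathbb E\|(F^*-\rho)g\|^2\le\gamma\|g\|^2_{[\rho]},\qquad \mathbb E\|Fg\|_P^2\le\frac{\|g\|^2}{\gamma n}.$$

*Proof.* Let $g_j=K_j\cdots K_1g$. Since $\|g_j\|^2\le\|g_{j-1}\|^2-\gamma\,g_{j-1}(\mathbf x_j)^2$, we have

$$\gamma\sum_{j=0}^{n-1}\mathbb E\|g_j\|_P^2\le\|g\|^2.\tag{5}$$

The third claim follows by convexity.

Next, write $g_i=(I-\gamma\Sigma)g_{i-1}+\zeta_i$, where $\zeta_i=\gamma(\Sigma-\varphi(\mathbf x_i)\otimes\varphi(\mathbf x_i))g_{i-1}$ is a martingale difference. Unrolling gives

$$(F-\rho)g=\sum_{i=1}^{n-1}\rho_i\zeta_i,\qquad \rho_i(\lambda)=\frac1n\sum_{j=0}^{n-1-i}(1-\gamma\lambda)^j\in[0,\rho(\lambda)].$$

Hence

$$\mathbb E\|(F-\rho)g\|^2_{[\rho^{-2}]}\le\sum_i\mathbb E\|\zeta_i\|^2\le\gamma^2\sum_i\mathbb E\|g_{i-1}\|_P^2\le\gamma\|g\|^2.$$

The three steps use orthogonality, Eq. (3), and Eq. (5). This proves the first claim.

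For the second claim, let $v_0=0$ and $v_j=K_{n+1-j}v_{j-1}+g/n$, so that $v_n=F^*g$. The mean of $v_j$ is $\bar v_j=\frac1n\sum_{i<j}(I-\gamma\Sigma)^ig$, and $\|\bar v_j\|_P^2\le\|g\|^2_{[\lambda\rho^2]}$. With $d_j=v_j-\bar v_j$,

$$\begin{aligned}\mathbb E\|d_{j+1}\|^2&\le\mathbb E\|(I-\gamma\Sigma)d_j\|^2+\gamma^2\,\mathbb E\|v_j\|_P^2\\&=\mathbb E\|d_j\|^2_{[(1-\gamma\lambda)^2+\gamma^2\lambda]}+\gamma^2\|\bar v_j\|_P^2\\&\le\mathbb E\|d_j\|^2+\gamma^2\|g\|^2_{[\lambda\rho^2]}.\end{aligned}$$

Here the first line is Eq. (3), the second uses $\mathbb Ed_j=0$, and the third uses $(1-\gamma\lambda)^2+\gamma^2\lambda\le1$. Sum over $j<n$ and apply $n\gamma\lambda\rho\le1$. □

## Proof of Lemma 2

We now define the compensation rule. Take three independent groups of $n$ fresh points, with operators $F_1,F_2,F_3$. A function $f$, whose support vectors are about to expire, is replaced by

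$$f^{++}=f-F_3F_2F_1^*f.\tag{6}$$

Each $K_i$ changes its argument by a multiple of $\varphi(\mathbf x_i)$. Hence $f^{++}$ is a kernel expansion on the $3n$ fresh points alone. Its weights depend only on the values of $f$ at those points and on their Gram matrix.

**Lemma 2.** *For every fixed $f\in\mathcal H$,*

$$\mathbb Ef^{++}=(1-\rho^3)f,\qquad \mathbb E\|f^{++}-\mathbb Ef^{++}\|^2_{[\rho^{-2}]}\le\tfrac14\|f\|^2_{[\rho]}.$$

*Proof.* The mean follows from independence. Let $g_1=F_1^*f$ and $g_2=F_2g_1$. Then

$$F_3g_2-\rho^3f=(F_3-\rho)g_2+\rho(F_2-\rho)g_1+\rho^2(F_1^*-\rho)f.$$

The three terms are martingale differences. By Lemma 1 and $\rho\le1$, their mean squared $[\rho^{-2}]$-norms are at most $\gamma\mathbb E\|g_2\|^2$, $\gamma\mathbb E\|g_1\|^2$, and $\gamma\|f\|_{[\rho]}^2$. Moreover, $\|g_2\|\le\|g_1\|$, and

$$\mathbb E\|g_1\|^2=\|\rho f\|^2+\mathbb E\|(F_1^*-\rho)f\|^2\le(1+\gamma)\|f\|^2_{[\rho]}.$$

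The total is at most $\gamma(3+2\gamma)\|f\|^2_{[\rho]}\le\frac14\|f\|^2_{[\rho]}$. □

**Note:** In the norm $[\rho^{-2}]$, shrinking by $\rho^3$ removes energy of order $\|f\|_{[\rho]}^2$, which is the order of the injected noise. This balance is the reason for using three passes.

## Proof of Lemma 3

**Update Buffers.** The learner starts from $f=0$ and works in cycles of $4n$ rounds.

- In each of the first $n$ rounds, it outputs the current $f$ and then sets $f\leftarrow f+\eta(b_t-f(\mathbf x_t))\varphi(\mathbf x_t)$.
- In the other $3n$ rounds, it outputs the average of those $n$ outputs and collects the arriving points.
- At the end of the cycle, it sets $f\leftarrow f^{++}$ using the $3n$ collected points.

Every function in use is supported on the last $7n$ examples, so this is a $7n$-window learner (Algorithm 1).

**Lemma 3.** *There is an absolute constant $C$ with the following property. For every distribution, every $w\in\mathcal H$, every $0<\eta\le1/256$, and every $T\ge n$,*

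$$\frac1T\sum_{t=1}^T\mathbb E\|f_t-p\|_P^2\le C\Big(\|w-p\|_P^2+\eta\pi+\frac{\|w\|^2}{\eta T}+\frac{\|w\|^2}{\eta^{1/4}n}\Big).\tag{7}$$

*Proof.* Let $M=\eta^{-1/4}\ge4$. Call an eigenvalue *large* if $\rho(\lambda)<1/M$, and *small* otherwise. By Eq. (4),

$$\lambda\text{ small}\ \Rightarrow\ n\gamma\lambda\le M,\qquad\qquad\lambda\text{ large}\ \Rightarrow\ n\gamma\lambda\ge M/2.\tag{8}$$

Let $\bar w$ be the projection of $w$ onto the eigenspaces with large eigenvalues, and put $\delta=\|\bar w-p\|_P$. Then

$$\delta^2\le2\|w-p\|_P^2+\frac{2M\|w\|^2}{\gamma n},\qquad\|\bar w\|_{[\rho]}^2\le\frac{\|w\|^2}M.\tag{9}$$

We measure the error in a norm that changes during each cycle. Define

$$Q=\min\{\rho^{-2},M^2\},\qquad q_i=Q-\frac in\Big(Q\rho^3-\frac\rho2\Big),\quad 0\le i\le n.$$

Since $0\le Q\rho^3\le\rho\le1\le Q$, we have $Q/2\le q_i\le3M^2/2$. We claim that, for $1\le i\le n$,

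$$q_{i-1}-(1-\eta\lambda)q_i=\frac{Q\rho^3-\rho/2}n+\eta\lambda q_i\ \ge\ \frac{\lambda}{32M^2}.\tag{10}$$

Case I: $\lambda$ is small. Then $Q\rho^3=\rho\ge1/M$. By Eq. (8), the first term alone is at least $1/(2Mn)\ge\gamma\lambda/(2M^2)$.

Case II: $\lambda$ is large. By Eq. (8), the first term is at least $-1/(2Mn)\ge-\gamma\lambda/M^2$. The second term is at least $\eta\lambda M^2/2=\lambda/(2M^2)$. This proves Eq. (10).

*Learning rounds.* Within a cycle, let $\varepsilon_i$ denote $f-\bar w$ after $i$ updates. Given the past, the mean of $\varepsilon_i$ is

$$(I-\eta\Sigma)\varepsilon_{i-1}+\eta\,\mathbb E[(p-\bar w)(\mathbf x)\varphi(\mathbf x)].$$

In an orthonormal eigenbasis of $\Sigma$, the last expectation has coordinates $\sqrt\lambda\,\beta$, where $\sum\beta^2\le\delta^2$ by Bessel's inequality in $L^2(P)$. For each coordinate $e$ of $\varepsilon_{i-1}$, the Cauchy–Schwarz inequality gives

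$$\big((1-\eta\lambda)e+\eta\sqrt\lambda\,\beta\big)^2\le(1-\eta\lambda)e^2+\eta\beta^2.$$

The conditional variance of $\varepsilon_i$ in $\mathcal H$ is at most $\eta^2\,\mathbb E(b-f(\mathbf x))^2\le\eta^2(\pi+2\|\varepsilon_{i-1}\|_P^2+2\delta^2)$. Therefore, given the past,

$$\begin{aligned}\mathbb E\|\varepsilon_i\|^2_{[q_i]}&\le\|\varepsilon_{i-1}\|^2_{[(1-\eta\lambda)q_i]}+\tfrac32M^2\Big(\eta\delta^2+\eta^2\big(\pi+2\|\varepsilon_{i-1}\|_P^2+2\delta^2\big)\Big)\\&\le\|\varepsilon_{i-1}\|^2_{[q_{i-1}]}-\frac{\eta M^2}{64}\|\varepsilon_{i-1}\|_P^2+2\eta M^2(\delta^2+\eta\pi).\end{aligned}\tag{11}$$

The second line uses Eq. (10), $\eta M^2=M^{-2}$, and $3\eta\le1/64$.

*Compensation.* Condition on $f=\bar w+\varepsilon_n$, which is independent of the $3n$ collected points. Then

$$\begin{aligned}\mathbb E\|f^{++}-\bar w\|^2_{[q_0]}&\le\|(1-\rho^3)\varepsilon_n-\rho^3\bar w\|^2_{[Q]}+\tfrac14\|f\|^2_{[\rho]}\\&\le\|\varepsilon_n\|^2_{[Q(1-\rho^3)+\rho/2]}+\|\bar w\|^2_{[Q\rho^3+\rho/2]}\\&\le\|\varepsilon_n\|^2_{[q_n]}+\frac{3\|w\|^2}{2M}.\end{aligned}\tag{12}$$

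The first line is Lemma 2 with $Q\le\rho^{-2}$. The second applies convexity in each coordinate. The third uses $Q\rho^3\le\rho$ and Eq. (9).

*Summation.* Extend the stream to $L=\lceil T/(4n)\rceil$ full cycles, so that $Ln\le2T$. The initial potential is $\|\bar w\|_{[Q]}^2\le M^2\|w\|^2$. Telescoping Eq. (11) and Eq. (12), and using $\eta M^3=1/M$, we obtain

$$\sum_{\text{cycles}}\ \sum_{i=0}^{n-1}\mathbb E\|\varepsilon_i\|_P^2\le\frac{64\|w\|^2}\eta+96LM\|w\|^2+128Ln(\delta^2+\eta\pi).$$

By convexity, the outputs of one cycle have total risk at most $8\sum_{i<n}(\|\varepsilon_i\|_P^2+\delta^2)$. Dividing by $T$ and inserting Eq. (9) gives Eq. (7). □

## Proof of Lemma 4

We turn to the lower bound. The next lemma shows that the overlap of two random frames can hide a small additive shift.

Let $D=6N+2$, and let $H$ be the $N\times N$ corner of a Haar orthogonal matrix of order $D$. By Eaton (1989, Chapter 7), $H$ has the Lebesgue density

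$$\mu(H)\propto\det(I-HH^\top)^{(D-2N-1)/2}=\det(I-HH^\top)^{2N+1/2}$$

on $\{\|H\|_{\rm op}<1\}$. Extended by zero, $\mu$ is continuously differentiable.

**Lemma 4.** *For every fixed $N\times N$ matrix $\Delta$, the variable $\langle\nabla\log\mu(H),\Delta\rangle$ has mean zero and second moment at most $25N\|\Delta\|_F^2$.*

*Proof.* Let $S=(I-HH^\top)^{-1}$ and $Y=SH$. Then $\nabla\log\mu=-(4N+1)Y$. The field $\mu Y$, extended by zero, is continuously differentiable, and $\mu\|Y\|_F^2$ is bounded. The divergence theorem gives

$$\mathbb E\operatorname{div}Y=(4N+1)\,\mathbb E\|Y\|_F^2.$$

Direct differentiation gives $\partial Y_{ab}/\partial H_{ab}=S_{aa}\,((I-H^\top H)^{-1})_{bb}+Y_{ab}^2$. Hence $\operatorname{div}Y=(\operatorname{tr}S)^2+\|Y\|_F^2$. In terms of the singular values $s_i<1$ of $H$,

$$\operatorname{tr}S=N+\sum_i\frac{s_i^2}{1-s_i^2}\le N+\sum_i\frac{s_i}{1-s_i^2}\le N+\sqrt N\,\|Y\|_F.$$

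It follows that $(4N+1)\mathbb E\|Y\|_F^2\le2N^2+(2N+1)\mathbb E\|Y\|_F^2$, that is, $\mathbb E\|Y\|_F^2\le N$.

The law of $Y$ is invariant under permutations and sign changes of rows and columns. Its entries are therefore centered and uncorrelated, with a common variance at most $1/N$. Finally, $(4N+1)^2/N\le25N$. □

## Proof of Lemma 5

Fix $J\ge2$. Draw $\mathbf u$ and $\mathbf z$ independently and uniformly from the unit spheres of $\mathbb R^J$ and $\mathbb R^D$. Set

$$\mathbf x=\frac{(\mathbf u,\mathbf z)}{\sqrt2},\qquad k(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|_2^2/2},\qquad p(\mathbf x)=\pi\Big(1+\frac{u_1}2\Big).\tag{13}$$

On the unit sphere, $k=e^{-1}\sum_m\langle\mathbf x,\mathbf x'\rangle^m/m!$. Hence $h=1+x_1/\sqrt2$ has $\|h\|^2\le3e/2<B^2$, and the instance belongs to $\mathcal P(\pi)$. Observing a kernel value is the same as observing $\langle\mathbf u,\mathbf u'\rangle+\langle\mathbf z,\mathbf z'\rangle$.

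The learner may know this distribution. Its difficulty is to locate the direction $e_1$ relative to the points that it currently holds. We show that a slow rotation of the $\mathbf u$-coordinates is nearly invisible to it.

**Lemma 5.** *On the instance (13), every $N$-window learner satisfies, for all integers $t,\tau\ge1$,*

$$\mathbb E[\mathrm{AUC}^*-\mathrm{AUC}(f_t)]\ge\frac1{8\sqrt{3J}}\Big(1-\sqrt{\frac{\mathcal I}{J-1}}\Big),\qquad \mathcal I=\min\Big\{\frac{72N^3}{\tau J^2}+\frac{2\pi\tau N}J,\ \frac{2\pi t}J\Big\}.$$

*Proof.* Fix the learner's random seed. Steps 1 to 4 treat the first expression in $\mathcal I$, and Step 5 treats the second.

*Step 1: revealing more information.* Prepend further i.i.d. examples if necessary. Split the last $(\tau+1)N$ rounds up to $t$ into blocks $0,\dots,\tau$ of length $N$. Let $U_j$ and $Z_j$ have as rows the vectors $\mathbf u$ and $\mathbf z$ of block $j$.

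For $j\ge1$, generate $U_j$ as $V_jO_j$, where $V_j$ has independent uniform unit rows and $O_j$ is an independent Haar orthogonal $J\times J$ matrix. Put $V_0=U_0$ and $O_0=I$.

Write $G_j=Z_jZ_j^\top$ and $Z_j=G_j^{1/2}W_j$. By rotation invariance, $W_j$ is a uniform orthonormal frame independent of $G_j$. Given all earlier blocks, $H_j=W_{j-1}W_j^\top$ has density $\mu$. Thus $H_1,\dots,H_\tau$ are i.i.d. They are independent of the data up to block $0$, of all $V_j,O_j,G_j$, and of the labels.

We reveal the following data $\mathcal D$:

- all examples up to and including block $0$, with their coordinates;
- the matrices $V_j$ and $G_j$ and the labels of each block $j\ge1$;
- for $1\le j\le\tau$, the cross-block matrix

$$C_j=V_{j-1}O_{j-1}O_j^\top V_j^\top+G_{j-1}^{1/2}H_jG_j^{1/2}.$$

The Gram matrix within block $j$ is determined by $V_jV_j^\top+G_j$. Two examples fewer than $N$ rounds apart lie in the same block, in adjacent blocks, or in the fully revealed past. Hence $\mathcal D$ determines all the learner's observations.

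*Step 2: reduction to estimating a direction.* For a test point $(\mathbf u,\mathbf z)$, the kernel values against block $\tau$ are determined by

$$V_\tau\mathbf v+G_\tau^{1/2}\mathbf z^\circ,\qquad\mathbf v=O_\tau\mathbf u,\quad\mathbf z^\circ=W_\tau\mathbf z.$$

The pair $(\mathbf v,\mathbf z^\circ)$ is independent of all training variables, and $\mathbf v$ is uniform on the sphere. The score is a function of $(\mathcal D,\mathbf v,\mathbf z^\circ)$, whereas $u_1=\langle\mathbf a,\mathbf v\rangle$ with $\mathbf a=O_\tau e_1$.

Let $\mathbf m=\mathbb E[\mathbf a\mid\mathcal D]$. Condition Eq. (1) on $\mathcal D$ and on $(\mathbf v,\mathbf z^\circ)$ for both test points. This gives

$$\mathbb E\,\mathrm{AUC}(f_t)-\frac12\le\frac{\mathbb E|\langle\mathbf m,\mathbf v-\mathbf v'\rangle|}{8(1-\pi)}=\Gamma\,\mathbb E\|\mathbf m\|_2,\tag{14}$$

where

$$\Gamma=\frac{\mathbb E|u_1-u_1'|}{8(1-\pi)}=\mathrm{AUC}^*-\frac12.$$

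The inequalities of Jensen and Hölder give $\mathbb E|u_1-u_1'|\ge\mathbb E|u_1|\ge(\mathbb Eu_1^2)^{3/2}/(\mathbb Eu_1^4)^{1/2}\ge(3J)^{-1/2}$. So $\Gamma\ge1/(8\sqrt{3J})$. Since $\|\mathbf m\|_2\le1$, it remains to prove $\mathbb E\|\mathbf m\|_2\le\sqrt{\mathcal I/(J-1)}$.

*Step 3: a slow rotation.* Condition on the revealed past and on all $V_j,G_j$. These are independent of $O=(O_1,\dots,O_\tau)$. Let $\mathcal L(O)$ be the likelihood of the remaining labels and of $C_1,\dots,C_\tau$. It is continuously differentiable in $O$.

For $2\le l\le J$, put $\Omega_l=e_le_1^\top-e_1e_l^\top$, and consider the flow

$$O_j(s)=O_j\exp(s\theta_j\Omega_l),\qquad\theta_j=j/\tau.$$

Let $\xi_l$ be the derivative of $\log\mathcal L$ along this flow at $s=0$. Let $\hat{\mathbf a}=\mathbf m/\|\mathbf m\|_2$, or $0$ if $\mathbf m=0$. This is a function of $\mathcal D$.

For fixed data, Haar invariance shows that $\int\langle\hat{\mathbf a},O_\tau(s)e_l\rangle\,\mathcal L(O(s))\,dO$ does not depend on $s$. Differentiate at $0$, use $\theta_\tau=1$ and $\Omega_le_l=-e_1$, and integrate over the data. Step 4 shows that $\xi_l$ is integrable. We obtain

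$$\mathbb E\|\mathbf m\|_2=\mathbb E\langle\hat{\mathbf a},\mathbf a\rangle=\mathbb E\big[\langle\hat{\mathbf a},O_\tau e_l\rangle\,\xi_l\big].$$

Now sum over $l$. Since $\sum_l\langle\hat{\mathbf a},O_\tau e_l\rangle^2\le1$, the Cauchy–Schwarz inequality gives

$$(J-1)\,\mathbb E\|\mathbf m\|_2\le\Big(\sum_{l=2}^J\mathbb E\xi_l^2\Big)^{1/2}.\tag{15}$$

*Step 4: the information in the rotation.* Given $O$ and the variables fixed in Step 3, $\xi_l$ is a sum of independent centered terms. There is one term for each label and one for each $C_j$.

For a label in block $j$, the derivative of $p$ is $\pi\theta_ju_l/2$, and $p(1-p)\ge\pi/8$. Its term has second moment at most $2\pi\,\mathbb Eu_l^2=2\pi/J$. The labels contribute at most $2\pi\tau N/J$ in total.

The term of $C_j$ is

$$\frac1\tau\langle\nabla\log\mu(H_j),\Delta_j\rangle,\qquad\Delta_j=G_{j-1}^{-1/2}U_{j-1}\Omega_lU_j^\top G_j^{-1/2}.$$

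Different blocks are independent. Each $U_j$ is independent of $G_j$, and its columns are uncorrelated with covariance $I/J$. Hence $\mathbb E\|\Delta_j\|_F^2=2(\mathbb E\operatorname{tr}G_j^{-1}/J)^2$.

A diagonal entry of $G_j^{-1}$ is the inverse squared distance from one row of $Z_j$ to the span of the others. That squared distance has law $\mathrm{Beta}(\frac{D-N+1}2,\frac{N-1}2)$, and it equals $1$ if $N=1$. Its inverse has mean $(D-2)/(D-N-1)\le6/5$.

By Lemma 4, the $\tau$ matrices $C_j$ contribute at most

$$\tau\cdot\frac1{\tau^2}\cdot25N\cdot2\Big(\frac{6N}{5J}\Big)^2=\frac{72N^3}{\tau J^2}.$$

Thus $\mathbb E\xi_l^2$ is at most the first expression in $\mathcal I$, and Eq. (15) gives the required bound.

*Step 5: the second expression.* Put all $t$ examples in one block, with signal matrix $VO$. Reveal $V$, the labels, and all vectors $\mathbf z$. These data determine the entire Gram matrix, and a test score is a function of them and of $(O\mathbf u,\mathbf z)$. Repeat Steps 2 to 4 with the single rotation $O$ and $\theta=1$. Only the labels contribute, so $\mathbb E\xi_l^2\le2\pi t/J$. □

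## Proof of Theorem 1

**Theorem 1.** *Fix $B\ge3$. For all $N,T\ge1$ and $\pi\in(0,1/2]$, on i.i.d. streams,*

$$\inf_{N\text{-window learners}}\ \sup_{\mathcal P(\pi)}R_T\ \asymp\ \min\Big\{1,\ (\pi T)^{-1/4}+(\pi N^4)^{-1/10}\Big\},\tag{16}$$

*with constants depending only on $B$. The learner may know $N$, $T$, and $\pi$. The upper bound is attained by Algorithm 1, with $O(N)$ stored examples and scalars and $O(N)$ amortized arithmetic operations and kernel evaluations per round. The lower bound holds in every round $t\le T$, for one distribution in dimension $O(N)$ with the Gaussian kernel of unit bandwidth.*

*Proof.* For the upper bound, we may assume $\pi T\ge1$ and $\min\{N,T\}\ge7$, since otherwise the right side is bounded below by a constant. Choose

$$n=\Big\lfloor\frac{\min\{N,T\}}7\Big\rfloor,\qquad\eta=\frac1{256}\max\Big\{\sqrt{\frac\pi T},\Big(\frac\pi n\Big)^{4/5}\Big\}.$$

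Apply Lemma 3 with $w=\pi h$. Eq. (2) and Jensen's inequality give

$$R_T^2\le4C\Big(\frac\eta\pi+\frac{B^2}{\eta T}+\frac{B^2}{\eta^{1/4}n}\Big)=O\big((\pi T)^{-1/2}+(\pi n^4)^{-1/5}\big).$$

If $N\le T$, this is the claim. If $N>T$, use $(\pi T^4)^{-1/5}\le(\pi T)^{-1/2}$. A cycle has $4n$ rounds and $O(n)$ operations on kernel expansions of length $O(n)$, which gives the stated cost.

For the lower bound, take the instance (13) with

$$J=\max\Big\{2,\ \Big\lceil\min\big\{11(\pi N^4)^{1/5},\ 4\sqrt{\pi T}\big\}\Big\rceil\Big\}.$$

If $J\ge4\sqrt{\pi T}$, then $\mathcal I/(J-1)\le4\pi T/J^2\le1/4$. Otherwise $J\ge11(\pi N^4)^{1/5}$, and we choose $\tau=\lceil6N/\sqrt{\pi J}\rceil$. Then

$$\frac{\mathcal I}{J-1}\le\frac{48\sqrt\pi N^2}{J^{5/2}}+\frac{4\pi N}{J^2}\le\frac{48}{11^{5/2}}+\frac4{121}<\frac14.$$

In both cases, Lemma 5 gives regret at least $1/(16\sqrt{3J})$ in every round $t\le T$. This has the order in Eq. (16), and $J+D=O(N)$. □

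**Remarks.**

- For large $\pi T$, a FIFO buffer matches the unlimited-budget rate $(\pi T)^{-1/4}$ if and only if $N=\Omega(\pi^{3/8}T^{5/8})$.
- Imbalance enters the error floor only through $\pi^{-1/10}$. On a long stream, the regret is small once $N\gg\pi^{-1/4}$, even when the window almost never contains a positive example.
- The same proofs, with Eq. (2), show that the minimax value of $\frac1T\sum_t\mathbb E\|f_t/\pi-h\|_P^2$ is the square of Eq. (16), up to constants. For fixed $\pi$, this is $T^{-1/2}+N^{-4/5}$.
- The lower bound needs a dimension that grows with $N$, and it concerns access through kernel values. It does not cover methods that use coordinates, such as random features or synthetic support vectors. We do not determine whether nearest-neighbor compensation or projection attains the optimal rate.

# More Comparisons

This section relates Theorem 1 to earlier work and to other buffer policies. All comparisons are theoretical.

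## Compared Algorithms

- **KOIL** (Hu et al. 2015) supplies the question and the idea of compensated FIFO and reservoir buffers. Its analysis concerns a localized hinge loss on arbitrary sequences. Ours concerns the true AUC on i.i.d. streams.
- **Buffered pairwise learning** (Zhao et al. 2011; Wang et al. 2013; Kar et al. 2013) limits the examples used to form pairs. It does not require the predictor to be re-expressed on the buffer.
- **Sliding-window kernel methods** truncate the expansion (Kivinen, Smola, and Williamson 2004) or refit on the window (Van Vaerenbergh, Vía, and Santamaría 2006). The best earlier AUC rate that we know in our model is $(\pi N)^{-1/4}$, obtained by refitting.
- **Budgeted and Nyström methods** (Dekel, Shalev-Shwartz, and Singer 2008; Orabona, Keshet, and Caputo 2009; Rudi, Camoriano, and Rosasco 2015) give perceptron-type mistake bounds, or rely on landmarks that are kept indefinitely.
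- **Restricted access to data.** Cesa-Bianchi, Mansour, and Shamir (2015) limit the total number of kernel evaluations, whereas we limit which pairs can be evaluated. Immorlica et al. (2024) study examples that expire after a fixed time. Their learner sees coordinates in a fixed dimension and keeps no state other than a subset of the examples.

Several ingredients are borrowed. Lemma 1 follows the analysis of averaged least-squares gradient descent (Bach and Moulines 2013; Dieuleveut and Bach 2016). Eq. (6) is a form of iterated residual fitting (Bühlmann and Yu 2003), and repeated refitting is known to damp small eigenvalues (Mobahi, Farajtabar, and Bartlett 2020). Step 3 of Lemma 5 combines the spin-wave argument of Mermin and Wagner (1966) with the integration by parts behind the van Trees inequality (Gill and Levit 1995). Abbe et al. (2018) used spin waves to prove impossibility results for group synchronization.

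## Evaluation on Updating Policies

KOIL keeps one FIFO buffer for each class. A *two-buffer learner* is defined like a window learner, except that in each round it has access to the current example and the $N$ latest earlier examples of each class. This includes KOIL with the FIFO++ policy.

**Corollary 1.** *For fixed $\pi$ and $B$, the minimax regret of two-buffer learners over $\mathcal P(\pi)$ is $\Theta(T^{-1/4}+N^{-2/5})$.*

*Proof.* The two buffers contain the last $N$ examples, so the upper bound applies. Step 5 of Lemma 5 gives the term $T^{-1/4}$ for any buffer policy.

For the other term, use Steps 1 to 4 with block length $N'=\lceil8N/\pi\rceil$ in place of $N$. Take $J=\max\{2,\lceil11(\pi N'^4)^{1/5}\rceil\}$ and $\tau=\lceil6N'/\sqrt{\pi J}\rceil$.

Let $E$ be the event that each of the blocks $0,\dots,\tau$ has more than $N$ examples of each class. A Chernoff bound gives $\Pr(E^c)\le2(\tau+1)e^{-3N}$. This is at most $1/8$ once $N\ge N_0(\pi)$.

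The event $E$ is determined by $\mathcal D$. On $E$, the data $\mathcal D$ determine the learner's observations, and its final buffers lie in block $\tau$. Apply Eq. (14) to the rule that equals $f_t$ on $E$ and is constant otherwise. Since $\mathrm{AUC}(f_t)\le\frac12+\Gamma$ always holds,

$$\mathbb E\,\mathrm{AUC}(f_t)-\tfrac12\le\tfrac12\Gamma+\tfrac18\Gamma.$$

The regret is therefore at least $3\Gamma/8=\Omega(N^{-2/5})$. Smaller $N$ are covered because enlarging the buffers cannot hurt. □

We finally compare two other policies. The proposition uses standard regression and Nyström arguments, and it is included to show the separation from FIFO.

**Proposition 1.** *Over $\mathcal P(\pi)$, with constants depending only on $B$:*

*(a) Window learners whose output depends only on the last $N$ examples have minimax regret of order $\min\{1,(\pi\min\{N,T\})^{-1/4}\}$.*

*(b) A learner that stores a reservoir sample of size $N$, with the sampling coins drawn in advance, can attain $R_T=O((\pi T)^{-1/4}+N^{-1/2})$.*

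*Proof.* Let $\Pi$ be the projection onto a fixed closed subspace containing $g$. Run $s$ steps of $f\leftarrow f+\eta(b-f(\mathbf x))\Pi\varphi(\mathbf x)$ from $0$, with $\eta=\frac12\sqrt{\pi/s}$. Expanding $\|f-g\|^2$ and using $2(p-f)(f-g)\le(p-g)^2-(p-f)^2$ gives

$$\frac12\sum_{\text{steps}}\mathbb E\|f-p\|_P^2\le\frac{\|g\|^2}\eta+s\|g-p\|_P^2+s\eta\pi.\tag{17}$$

For (a), apply Eq. (17) to the window with $\Pi=I$ and $g=w=\pi h$, average the iterates, and use Eq. (2). The lower bound is Step 5 of Lemma 5, applied to at most $\min\{N,T\}$ examples.

For (b), use $\Pi=I$ and $g=w$ in the first $\min\{N,T\}$ rounds, when all examples are stored. Then restart in the epochs $(s,2s]$ with $s=N,2N,4N,\dots$. In each epoch, let $\Pi$ project onto the span of the stored points that survive the whole epoch.

A stored point survives with probability $\prod_{r=s+1}^{2s}(1-1/r)=1/2$. Two points both survive with probability at most $1/4$. By Chebyshev's inequality, at least $N/4$ points survive, except with probability at most $4/N$.

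In the exceptional case, take $g=0$. Otherwise take $g=w-Fw$, with $F$ built from the survivors, which are i.i.d. Then $\|g\|\le2\|w\|$, and the third claim of Lemma 1 gives $\mathbb E\|g-p\|_P^2=O(\|w\|^2/N)$. Summing Eq. (17) over the epochs gives total risk $O(\pi^2(\sqrt{T/\pi}+T/N))$. Eq. (2) completes the proof. □

Table 1: Regret of the buffer policies over $\mathcal P(\pi)$, capped at 1. The last column assumes that $\pi T$ is large.

| Policy | Regret | Budget for the rate $(\pi T)^{-1/4}$ |
|---|---|---|
| Last $N$ examples only | $\Theta((\pi\min\{N,T\})^{-1/4})$ | $\Theta(T)$ |
| FIFO with optimal compensation | $\Theta((\pi T)^{-1/4}+(\pi N^4)^{-1/10})$ | $\Theta(\pi^{3/8}T^{5/8})$ |
| Reservoir sampling | $O((\pi T)^{-1/4}+N^{-1/2})$ | $O(\sqrt{\pi T})$ |

On long streams, compensation thus improves a FIFO buffer by a polynomial factor in the worst case. No compensation makes it as good as a reservoir of the same size.

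# Pseudocodes

**Algorithm 1** FIFO Kernel Learning with Three-Pass Compensation

```
Input: group size n, learning rate η
f = 0
repeat
    f_avg = 0
    for the next n rounds t:
        output f_t = f
        f_avg = f_avg + f/n
        f = f + η (b_t − f(x_t)) k(x_t, ·)
    for the next 3n rounds t:
        output f_t = f_avg and store x_t
    f = Compensate(f, the 3n stored points)
```

**Algorithm 2** Compensate

```
Input: f and three groups x[a,1], ..., x[a,n], a = 1, 2, 3;  γ = 1/16
g = 0
for i = n down to 1:                       # g becomes F_1^* f
    g = g − γ g(x[1,i]) k(x[1,i], ·) + f/n
for a = 2, 3:                              # g becomes F_a g
    v = g;  g = 0
    for i = 1 to n:
        g = g + v/n
        v = v − γ v(x[a,i]) k(x[a,i], ·)
return f − g
```

Every function in Algorithm 2 is stored as a multiple of $f$ plus an expansion on the $3n$ new points. The final $g$ contains $f$ with coefficient exactly one, so the old support vectors cancel in the returned function.
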